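# Accuracy thresholds for fast differentially private join counting under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual sensitivity (RS) gives near-optimal error for a differentially private join count, but it can cost much more to compute than the count. We study how much accuracy must be given up to avoid this cost. We consider connected self-join-free joins in which all relations are private, with a public bound $N$ on the number of tuples, constant $\epsilon$, and $\delta\le 1/N$. We show that every sufficiently accurate mechanism reveals the sensitivity when it is run repeatedly. Under the Strong Exponential Time Hypothesis (SETH), it follows that a mechanism needs time $N^{\kappa-o(1)}$, for an explicit width $\kappa>1$ of the query, if its error is $o(\log N)\cdot RS$ in mean or $o(\log\log N)\cdot RS$ with constant probability. The same holds for unbiased mechanisms with root-mean-square error $N^{o(1)}\cdot RS$. These thresholds are tight. Ratios $O(\log N)$, $O(\log\log N)$ and $N^{O(1)}$, respectively, are achievable in near-linear time for all acyclic joins, although their width can be arbitrarily large. The exponent $\kappa$ is also tight for β-acyclic joins and for joins with no attribute in more than two relations. For a two-way join with a black-box predicate, the same three thresholds hold without any hardness assumption.

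## 1. Introduction

The noise needed to release a join count under differential privacy depends on how many results a single tuple can create. Elastic sensitivity [3] bounds this number quickly but loosely. Residual sensitivity (RS) [4] is optimal up to a constant in the neighborhood sense [5], but it requires the largest group of every sub-join. Zhang, Liu and Yin [6] proposed estimating these statistics by sampling or sketching, to keep the accuracy of RS at a lower cost.

Behind that proposal is a basic question: *how accurate can a private answer be if it must be computed about as fast as the exact answer?* Showing that RS is hard to estimate would not settle it, because a mechanism need not compute any sensitivity. Truncation mechanisms [10], for example, do not. The following example shows why sensitivity can still be unavoidable.

**Example 1.** Let $q=R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)\Join R_4(D,E)$, with $R_1$ and $R_4$ empty. The count is zero. Let $\mu$ be the largest number of $C$-values that connect one pair $(b,d)$. Finding $\mu$ is a maximum inner product problem, and two insertions raise the count to $\mu$.

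Take $t$ disjoint copies of this database. Now $2t$ insertions raise the count to $t\mu$, while RS stays $O(\mu)$. A mechanism with error $K\cdot RS$ must notice this change when $t$ is a large multiple of $K$. By privacy, it must therefore output a value near $t\mu$ with probability $2^{-O(K)}$ *before* the insertions. Its rare outputs solve the hard problem.

This argument stops working at an accuracy that depends on how error is measured. We prove that the computational cost drops at the same point. In Table 1, $K$ is the ratio of the error to RS, $\kappa$ is the width in Definition 4, and fhw is the fractional hypertree width, which equals 1 for acyclic joins.

**Table 1.** Thresholds for connected self-join-free joins with all relations private, constant $\epsilon$, $\delta\le1/N$, and $\kappa>1$.

| Error measure | Needs time $N^{\kappa-o(1)}$ under SETH | Achieved in time $\tilde O(N^{\mathrm{fhw}})$ |
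|---|---|---|
| Unbiased, root-mean-square | $K=N^{o(1)}$ | $K=N^{O(1)}$ |
| Mean | $K=o(\log N)$ | $K=O(\log N)$ |
| With probability $2/3$ | $K=o(\log\log N)$ | $K=O(\log\log N)$ |

In this setting, our contributions are as follows.

- We prove unconditionally that repeated runs of any accurate mechanism yield an estimate of RS, or a short list containing one (Theorem 2).
- We derive the lower bounds in Table 1 for arbitrary randomized mechanisms (Theorem 1). Under the weaker Exponential Time Hypothesis, the exponent is still $\Omega(\kappa)$. No fixed polynomial then suffices for all acyclic joins, although their exact counts take linear time.
- We match the thresholds for every join (Theorem 4). We match the exponent $\kappa$ for β-acyclic joins and for joins with no attribute in more than two relations (Theorem 5).
- For a two-way join with a user-defined predicate, a direction raised in [6], we prove the same thresholds unconditionally, counting calls to the predicate (Theorem 3).

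Section 2 discusses related work and Section 3 gives the definitions. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

## 2. Related Works

Global sensitivity [1] is too large for joins, which led to smooth sensitivity [2] and its computable upper bounds [3, 4]. Dong and Yi [5] proved that RS is neighborhood-optimal and computable in polynomial time, with an exponent depending on the query. Tao et al. [7] showed that local sensitivity is NP-hard when the query is part of the input, and gave fast algorithms for some acyclic queries. Approximations of smooth sensitivity are studied in [6, 8]. These works do not bound the running time of mechanisms that avoid computing a sensitivity.

Such mechanisms include the recursive mechanism [9], R2T and OPT2 [10], and the shifted inverse mechanism [11]. They achieve logarithmic or doubly logarithmic ratios, but solve linear programs over the join results. DP-S4S [12] reduces this cost by sampling. Our Theorem 4 uses the interleaving sequences of [9, 11] and the inverse sensitivity method of [11, 13]. It computes the sequences by local search on an auxiliary potential, in the spirit of [23].

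Computational separations between private and non-private analysis are known for large query workloads [14] and for sublinear algorithms [15]. Ours concerns a single count for a fixed query. Its starting point is the two-point argument behind the neighborhood lower bounds of [5, 13].

Our hard instances come from the distributed PCP framework [16], with algebraic geometry codes [17], many players [18], and gap amplification as in [19]. Lemma 3 is a variant of these known constructions, proved here in the form we need. The width $\kappa$ is a fractional relative of quantified star size [20]. Using short candidate lists to prune a search comes from the study of membership-comparable sets [21, 22].

## 3. Preliminaries

Throughout, $q=R_1\Join\cdots\Join R_m$ is a fixed natural join of $m\ge2$ distinct private relations. It is *connected*: its relations cannot be split into two nonempty groups with no common attribute. Relations are sets, and values are $O(\log N)$-bit strings. A mechanism receives an instance $I$ and a public bound $N\ge|I|$.

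The budget $\epsilon>0$ is fixed. Constants may depend on $q$ and $\epsilon$, and $\tilde O$ hides powers of $\log N$. Drawing a sample from a standard noise distribution has unit cost.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $q_E$ | The join of the relations in $E\subseteq[m]$ |
| $\partial E$ | The attributes occurring both inside and outside $E$ |
| $T_E(I)$ | The largest number of results of $q_E$ with one value on $\partial E$; $T_\emptyset=1$ |
| $\mu(I)$ | The maximum of $T_E(I)$ over $E\subsetneq[m]$ |
| $tI$ | The union of $t$ copies of $I$ on disjoint sets of values |

### 3.1. Differential Privacy

**Definition 1 (Differential privacy).** Two instances are neighbors if one is obtained from the other by inserting a tuple. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(I)\in S]\le e^\epsilon\Pr[\mathcal M(I')\in S]+\delta$ for all neighbors $I,I'$ of size at most $N$ and all events $S$. It is $\epsilon$-DP if $\delta=0$.

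Applying the definition along a path gives, for instances of size at most $N$ at distance at most $d$,
$$\Pr[\mathcal M(I)\in S]\ \ge\ e^{-\epsilon d}\Pr[\mathcal M(I')\in S]-d\delta. \tag{1}$$

### 3.2. Sensitivity

**Definition 2 (Residual sensitivity [4, 5]).** With smoothing parameter $\epsilon/10$,
$$RS(I)=\max_{s\in\mathbb N^m}\ \max_{i\in[m]}\ e^{-\epsilon\|s\|_1/10}\sum_{F\subseteq[m]\setminus\{i\}}T_{[m]\setminus(F\cup\{i\})}(I)\prod_{j\in F}s_j .$$

Adding suitable noise scaled to $RS(I)$ gives an unbiased $\epsilon$-DP mechanism with root-mean-square error $O(RS(I))$ [2, 5]. The maximum is attained with every $s_j\le\lceil10/\epsilon\rceil$, so RS follows from the values $T_E$ in constant time.

Choosing $s\in\{0,1\}^m$ gives $RS\ge e^{-\epsilon m/10}\mu$, and the sum is at most $\mu\prod_j(1+s_j)$. Hence
$$RS(I)=\Theta(\mu(I)). \tag{2}$$
The *degree* of a tuple is the number of results containing it. Every degree is at most $\mu(I)$, and $\mu(I)\ge1$.

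**Definition 3 (Competitive ratio).** Let $K=K(N)\ge1$ and $\mathrm{err}=\mathcal M(I)-|q(I)|$. The mechanism is $K$-competitive

- *without bias* if $\mathbb E[\mathrm{err}]=0$ and $\sqrt{\mathbb E[\mathrm{err}^2]}\le K\cdot RS(I)$;
- *in mean* if $\mathbb E|\mathrm{err}|\le K\cdot RS(I)$;
- *in probability* if $\Pr[|\mathrm{err}|\le K\cdot RS(I)]\ge2/3$.

In each case the bound must hold for all $I$ of size at most $N$. A mechanism is *below the threshold* if it is $N^{o(1)}$-competitive without bias, $o(\log N)$-competitive in mean, or $o(\log\log N)$-competitive in probability.

Every constant-factor neighborhood-optimal mechanism in the sense of [5] is below the threshold. Its error is at most a constant times that of the RS mechanism on an instance at constant distance, and RS is smooth.

### 3.3. Widths and Hardness Assumptions

**Definition 4 (Width).** Two attributes are adjacent if some relation contains both. For a nonempty connected set $C$ of attributes, let $E(C)$ be the set of relations that meet $C$. Let $\rho(C)$ be the maximum of $\sum_{x\in\partial E(C)}w_x$ over weights $w\ge0$ on $\partial E(C)$ that give each relation of $E(C)$ total weight at most 1. Define
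$$\kappa(q)=\max\{1,\max_C\rho(C)\}.$$

By linear programming duality, $\rho(C)$ is the fractional cover number of $\partial E(C)$ by the relations of $E(C)$. In Example 1, the single attribute $C$ has boundary $\{B,D\}$, and $\kappa=2$.

We use two standard algorithms. The count and all degrees can be computed in time $\tilde O(N^{\mathrm{fhw}(q)})$ [24]. A join with fractional edge cover number $\rho\ge1$ can be listed in time $\tilde O(N^\rho)$ [25].

Let $s_k$ be the infimum of the $s$ such that $k$-SAT on $n$ variables has a randomized $O(2^{sn})$-time algorithm, and let $s_\infty=\sup_k s_k$. The Exponential Time Hypothesis (ETH) says $s_3>0$, and SETH says $s_\infty=1$. The sparsification lemma [26] states that for all $k$ and $\eta>0$ there is a constant $D$ with the following property. In time $2^{\eta n}\mathrm{poly}(n)$, a $k$-CNF can be rewritten as a disjunction of at most $2^{\eta n}$ $k$-CNFs on the same variables, each with at most $Dn$ clauses.

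## 4. Lower Bounds for Join Queries

**Theorem 1.** *Let $\kappa(q)>1$ and $c\ge1$. If an $(\epsilon,1/N)$-DP mechanism for $q$ is below the threshold and runs in expected time $O(N^c)$, then*
$$c\ge s_\infty\,\kappa(q).$$
*The same holds for any algorithm that estimates RS within a factor $N^{o(1)}$ with probability $2/3$.*

Section 4.1 turns a mechanism into a sensitivity estimator. Section 4.2 constructs instances whose sensitivity encodes satisfiability, and Section 4.3 combines the two.

### 4.1. Sensitivity Estimation from Repeated Runs

We first show that a few changes can move the count by many times the sensitivity while the sensitivity barely changes.

**Lemma 1.** *For every $I$ there are instances $I^-$ and $I^+$, each within distance $m$ of $I$, with the following properties for every $t\ge1$. Writing $\mu=\mu(I)$, each of $\mu(tI)$, $\mu(tI^-)$ and $\mu(tI^+)$ is at most $2^m\mu$, and*
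$$t\mu\ \le\ |q(tI^+)|-|q(tI^-)|\ \le\ m2^m\,t\mu .$$

*Proof.* Choose $E\subsetneq[m]$ and a value on $\partial E$ attaining $\mu$. Extend this value to all attributes of the relations outside $E$. This defines one tuple $a_f$ for each $f\notin E$. Let $I^+$ be $I$ with all these tuples present, and let $I^-$ be $I$ with all of them absent. Exactly $\mu$ results on $I^+$ use all the $a_f$, so the two counts differ by at least $\mu$.

Fix $E'\subsetneq[m]$ and a value on $\partial E'$. Classify the corresponding results of $q_{E'}$ on $I^+$ by the set $F$ of relations in which they use a newly inserted tuple. The boundary value and these tuples fix $\partial(E'\setminus F)$, so each class has at most $T_{E'\setminus F}(I)\le\mu$ members. Thus $\mu(I^+)\le2^m\mu$, while $\mu(I^-)\le\mu$ by monotonicity. Every result on $I^+$ that is missing on $I^-$ uses some $a_f$, so there are at most $m2^m\mu$ of them.

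Finally, let $J$ be any instance. Since $q$ is connected, $|q(tJ)|=t|q(J)|$. For nonempty $E'\subsetneq[m]$, the value $T_{E'}$ is the product of its values on the connected components of $q_{E'}$. Each component has a boundary attribute, whose value confines its results to one copy. Hence $\mu(tJ)=\mu(J)$. ∎

The estimator uses the mechanism only as a black box.

> **Algorithm 1: Spread$(I,t,s)$**
> 1. Run $\mathcal M$ independently $s$ times on $tI$, obtaining $y_1,\dots,y_s$.
> 2. Return the list of all values $|y_i-y_j|/t$.

**Theorem 2.** *There is a constant $C_0$ such that the following holds. Let $\mathcal M$ be $(\epsilon,\delta)$-DP and $K$-competitive, and let $\mu=\mu(I)$ and $B=m2^m+1$.*

1. *(Without bias.) Suppose $\delta\le1/(C_0K^2)$ and $|I|+m\le N$. With $t=1$ and $s=O(K^2)$, the largest list entry lies in $[\mu/4,\ O(K^3)\mu]$ with probability $0.9$.*
2. *(In probability.) Suppose $\delta\le2^{-C_0K}$ and $C_0K(|I|+m)\le N$, and let $0<\alpha<1/2$. With $t=O(K)$ and $s=2^{O(K)}\ln(1/\alpha)$, some list entry lies in $[\mu/2,\ B\mu]$ with probability $1-\alpha$.*
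3. *(In mean.) Under the conditions on $\delta$ and $|I|$ in part 2, with $t=O(K)$ and $s=2^{O(K)}$, the largest list entry lies in $[\mu/2,\ 2^{O(K)}\mu]$ with probability $0.9$.*

*Proof.* By (2), there is a constant $c_1$ such that RS is at most $c_1\mu$ on all instances in Lemma 1.

*Part 1.* Let $y$ be a median of $\mathcal M(I)$. Either $|q(I^+)|\ge y+\mu/2$ or $|q(I^-)|\le y-\mu/2$. The cases are symmetric, so assume the first. By Cantelli's inequality,
$$\Pr[\mathcal M(I^+)\ge y+\mu/4]\ge\frac1{1+16c_1^2K^2}.$$
By (1), the same event has probability $\Omega(K^{-2})$ on $I$. Also $\Pr[\mathcal M(I)\le y]\ge1/2$. So $O(K^2)$ runs contain both kinds of output with probability $0.95$.

The largest entry is at most $2\sum_i\big|y_i-|q(I)|\big|$, whose expectation is $O(K^3\mu)$. Markov's inequality gives the upper bound with probability $0.95$.

*Part 2.* Take $t=\lceil4c_1K\rceil$. On each of $tI^-$ and $tI^+$, the output is within $t\mu/4$ of that instance's count with probability $2/3$. Both instances are within distance $tm$ of $tI$. By (1), each of these two events has probability at least $\pi=e^{-\epsilon tm}/2$ on $tI$.

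With $s=\lceil\pi^{-1}\ln(2/\alpha)\rceil$ runs, both events occur with probability at least $1-\alpha$. By Lemma 1, the corresponding entry lies in $[\mu/2,B\mu]$.

*Part 3.* By Markov's inequality, $\mathcal M$ is $3K$-competitive in probability. Part 2 with $\alpha=0.05$ gives the lower bound. The largest entry is at most $(2/t)\sum_i\big|y_i-|q(tI)|\big|$, whose expectation is $O(s\mu)$. Markov's inequality finishes the proof. ∎

Part 2 gives only a list, because a mechanism that is competitive in probability may output arbitrary values a third of the time.

### 4.2. Instances with a Sensitivity Gap

We need codes whose products still have large distance.

**Lemma 2 (Algebraic geometry codes [27, 28]).** *Fix $\ell\ge1$ and a prime $p>3\ell+1$, and let $h$ be a power of $p$. In time $\mathrm{poly}(h)$ one can construct linear spaces $V$ and $W$ of $\mathbb F_{p^2}$-valued functions on a set $\mathcal P$ of $(p-1)h$ points such that:*

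1. *functions in $V$ take every possible sequence of values on the first $h$ points;*
2. *every product of $\ell$ functions in $V$ lies in $W$;*
3. *$\dim W\le3\ell h+1$, and a nonzero function in $W$ has at most $3\ell h$ zeros.*

To obtain this form, use the Garcia–Stichtenoth function field of genus less than $h$ that has a rational place $P_\infty$ and $(p-1)h$ further rational places [27]. Take $V=\mathcal L(3hP_\infty)$ and $W=\mathcal L(3\ell hP_\infty)$. The three properties follow from the Riemann–Roch theorem, and [28] constructs the bases.

**Lemma 3.** *Fix $\ell$, $D$ and $\eta>0$. There is $\gamma>0$ such that the following holds for large $n$, with $\Lambda=2^{\lceil\gamma n\rceil}$.*

*Take a CNF with $n$ variables and at most $Dn$ clauses. Split its variables into $\ell$ groups, and let $A_x$ be the set of assignments to group $x$. After randomized preprocessing in time $2^{\eta n}\mathrm{poly}(n)$, one can describe at most $2^{\eta n}$ set systems. Each has a universe $U$ of size at most $2^{\eta n}$ and sets $S_x(a_x)\subseteq U$ for $a_x\in A_x$. Membership can be tested in time $\mathrm{poly}(n)$, and $U$ can be listed in time $2^{\eta n}\mathrm{poly}(n)$. With probability at least $1-2^{-n}$:*

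1. *every intersection $\bigcap_xS_x(a_x)$ has size exactly $\Lambda$ or less than $n$;*
2. *an assignment $(a_x)_x$ satisfies the formula if and only if its intersection has size $\Lambda$ in some system.*

*Proof.* Choose a constant prime $p>12\ell+1$, to be made large below, and a power $h$ of $p$ with $n/p^2<h\le n/p$. Arrange the clauses in $T=\lceil Dn/h\rceil\le Dp^2+1$ rows of length $h$. Group the rows into $\lceil T/(p-1)\rceil$ bundles of at most $p-1$ rows.

For a row $\tau$ and $a_x\in A_x$, choose $F_{\tau,a_x}\in V$ by linear algebra as follows. At the $i$th point, for $i\le h$, its value is 1 if position $i$ of the row holds a clause that $a_x$ does not satisfy, and 0 otherwise. For a bundle $\Gamma$ and a full assignment $a$, put
$$\Psi^a_\Gamma=\sum_{\tau\in\Gamma}\prod_xF_{\tau,a_x}\in W.$$
Its value at the $i$th point is the number of violated clauses in column $i$ of the bundle. This number is less than $p$. So $a$ satisfies the formula exactly when every $\Psi^a_\Gamma$ vanishes on the first $h$ points.

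There is one set system for each family $\Phi=(\Phi_\Gamma)$ of functions in $W$ that vanish on those points. The number of families is at most $p^{8\ell(Dn/(p-1)+2n/p)}$, which is at most $2^{\eta n}$ for large $p$.

Put $r=\lceil\gamma n\rceil$, and draw $\Lambda=2^r$ independent uniform sequences of $r$ points of $\mathcal P$. Fix a subset of $\mathcal P$ of density at most $1/4$. The probability that it contains $n$ of the sequences entirely is at most $\Lambda^n4^{-rn}=2^{-rn}$. Since $|\mathcal P|\le n$, with probability at least $1-2^{-n}$ this happens for no such subset.

An element of $U$ consists of a sequence index $\lambda\in[\Lambda]$ and field elements $y_{x,\tau,i}$, for all groups $x$, rows $\tau$ and $i\in[r]$. Let $z_1,\dots,z_r$ be the points of sequence $\lambda$. We require
$$\sum_{\tau\in\Gamma}\prod_xy_{x,\tau,i}=\Phi_\Gamma(z_i)\qquad\text{for all }\Gamma\text{ and }i.$$
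There are at most $2^rp^{2\ell Tr}$ candidate elements, which is at most $2^{\eta n}$ for small $\gamma$. An element belongs to $S_x(a_x)$ if $y_{x,\tau,i}=F_{\tau,a_x}(z_i)$ for all $\tau$ and $i$.

The intersection for $a$ therefore has one element for each sequence on which all $\Psi^a_\Gamma$ agree with $\Phi_\Gamma$. If $\Psi^a=\Phi$, its size is $\Lambda$. Otherwise the points of agreement have density at most $3\ell/(p-1)\le1/4$, so its size is less than $n$. Finally, $\Psi^a$ is one of the families $\Phi$ exactly when $a$ is satisfying. ∎

Next we store a set system in a database. Choose $C$ and weights $w$ attaining $\kappa=\kappa(q)>1$, and put $E=E(C)$. The groups of the set system are indexed by the attributes $x\in\partial E$.

Relations outside $E$ are empty. A relation $e\in E$ has one tuple for each choice of $a_x\in A_x$, for its boundary attributes $x$, and each $u\in U$ lying in all the corresponding sets $S_x(a_x)$. The tuple takes the value $a_x$ on each boundary attribute $x$, the value $u$ on its attributes in $C$, and 0 elsewhere.

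**Lemma 4.** *This instance satisfies $\mu(I)=\max\{1,\ \max_a|\bigcap_xS_x(a_x)|\}$.*

*Proof.* Since $C$ is connected, each result of $q_E$ has the same value $u$ on all of $C$. So $T_E$ is the largest intersection size. If $E'\not\subseteq E$, then $T_{E'}=0$.

Now let $E'\subsetneq E$ and fix a value on $\partial E'$. This fixes every attribute of $\partial E$ that occurs in $E'$. Some attribute of $C$ occurs in a relation outside $E'$. From any attribute of $C$ occurring in $E'$, follow a path in $C$ up to the first such attribute. The path uses only relations of $E'$, which force equal values, and it ends in $\partial E'$. So the attributes in $C$ are determined too, and $T_{E'}\le1$. ∎

### 4.3. Proof of Theorem 1

Fix $k$ and a small $\eta>0$, and take a $k$-CNF on $n$ variables. Sparsify it. Split the variables into $\ell=|\partial E|$ groups, with at most $\lceil w_xn/\kappa\rceil$ variables in group $x$, and apply Lemma 3 to each sparse formula. This gives at most $2^{2\eta n}$ set systems.

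Each relation has weight at most 1. Hence each system gives a database with $O(2^{(1/\kappa+\eta)n})$ tuples, which can be built in that time up to a factor $\mathrm{poly}(n)$. We run the mechanism with $N=\lceil2^{(1/\kappa+2\eta)n}\rceil$.

Since the mechanism is below the threshold, we may take $K$ to be $N^\xi$, $\xi\log N$ or $\xi\log\log N$, according to the error measure. The constant $\xi>0$ may be as small as we like, and we choose it after $\gamma$. The conditions of Theorem 2 then hold for large $n$.

Call an assignment *perfect* for a system if its intersection has size $\Lambda$. We must decide whether some system has a perfect assignment.

**First case: without bias, or in mean.** By Lemma 4, $\mu=\Lambda\ge2^{\gamma n}$ if the system has a perfect assignment, and $\mu<n$ otherwise. Parts 1 and 3 of Theorem 2 estimate $\mu$ within a factor $N^{O(\xi)}$, using $N^{O(\xi)}$ runs. For small $\xi$ this separates the two possibilities. A majority vote over $O(n)$ repetitions makes all answers correct with high probability. The same argument applies to a direct estimator of RS.

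**Second case: in probability.** Here we use the lists to search for a perfect assignment. Apply part 2 of Theorem 2 with $\alpha=n^{-2}$. Since $\log N=O(n)$, it needs $s=n^{O(\xi)}\log n\le n^{1/4}$ runs. Put $P=2s^2$ and $G=2B+1$.

We maintain candidate sets $A'_x$, initially $A_x$. While some $|A'_x|\ge2P$, do the following.

1. Split $A'_x$ into parts $1,\dots,P$, each of size at most $\lceil|A'_x|/P\rceil$.
2. For $a_x$ in part $j$, replace $S_x(a_x)$ by $S_x(a_x)\times[G^j]$. Multiply the universe and the sets of all other groups by $[G^P]$.
3. Build the database of this weighted system on the current candidates, and run Algorithm 1.
4. Keep part $j$ exactly when some list entry lies in $[G^j\Lambda/2,\ BG^j\Lambda]$.

Each iteration starts from the original unweighted sets. The weighting enlarges the database by a factor $G^P=2^{O(\sqrt n)}$, so the size condition of Theorem 2 still holds.

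The intervals in step 4 are disjoint, and the list has at most $s^2=P/2$ entries. So at most half of the parts survive, and $|A'_x|$ falls by at least a quarter. The loop ends after $O(n)$ iterations. We then test the at most $(2P)^\ell$ remaining assignments directly against the formula.

Suppose the candidates contain a perfect assignment. Let $j^*$ be the highest part used by such an assignment. The weighting multiplies an intersection that uses part $j$ by $G^j$. Assignments that are not perfect therefore contribute less than $nG^P\le\Lambda$, and Lemma 4 gives
$$\mu=G^{j^*}\Lambda.$$
By Theorem 2, part $j^*$ survives with probability at least $1-n^{-2}$. So a perfect assignment survives the whole loop with probability $1-O(1/n)$. The final test never accepts an unsatisfiable formula.

**Running time.** In both cases, for small $\xi$, the total expected time is $O(2^{3\eta n}N^c)$. Stopping after a large constant multiple of this time gives a bounded-error algorithm. Hence $s_k\le c(1/\kappa+2\eta)+3\eta$. Letting $\eta\to0$ and taking the supremum over $k$ gives $s_\infty\le c/\kappa$. ∎

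### 4.4. Joins with User-Defined Predicates

The thresholds can be established without hardness assumptions when the join condition is a black box. Let $R_1,R_2\subseteq[d]$, where $d\ge N$ may be arbitrarily large. The query counts the pairs $(a,b)\in R_1\times R_2$ with $\varphi(a,b)=1$.

Let $\mu_\varphi(I)$ be the larger of 1 and the maximum degree of an existing or insertable tuple. This is the analogue of $\mu(I)$, and it replaces RS in Definition 3. A mechanism accesses $\varphi$ by calls, and must be private and competitive for every $\varphi$.

**Theorem 3.** *Every $(\epsilon,1/N)$-DP mechanism below the threshold makes at least $d\cdot N^{-o(1)}$ expected calls on some input. In contrast, $N^2$ calls suffice for $\epsilon$-DP with ratio $O(N)$ without bias, $O(\log N)$ in mean, or $O(\log\log N)$ in probability.*

*Proof.* Let $n=\lfloor N/2\rfloor$, and let $I$ have $R_1=[n]$ and $R_2=\emptyset$. Under $\varphi\equiv0$, let $P_0$ be the output distribution on $I$ and let $Q$ be the expected number of calls. In this case the count is 0 and $\mu_\varphi=1$.

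For integers $t$ and $L\le n/t$, choose distinct $b_1,\dots,b_t\in[d]$ uniformly at random. Let $\varphi(a,b_i)=1$ for $(i-1)L<a\le iL$, and let $\varphi=0$ elsewhere. Inserting the $b_i$ gives count $tL$ and sensitivity $L$. A run under $\varphi\equiv0$ touches some $b_i$ with probability at most $tQ/d$. So an event that has probability at least $\pi$ on $I$ for all these predicates has $P_0$-probability at least $\pi-tQ/d$.

In each case below, $t=N^{o(1)}$ and $\pi=N^{-o(1)}$. We show that $Q\le\pi d/(2t)$ is impossible.

- *In probability.* Take $t=\lceil4K\rceil$. By (1), we can use $\pi=e^{-\epsilon t}/2$ for the event $[3tL/4,\,5tL/4]$. For $L=1,2,4,\dots$ these intervals are disjoint, and each has $P_0$-probability at least $\pi/2$. There are $\Omega(\log N)$ of them, while $\pi=(\log N)^{-o(1)}$. This is a contradiction.
- *In mean.* Take $t=\lceil12K\rceil$ and $L=\lfloor n/t\rfloor$. The same event shows that the mean error under $P_0$ is $\Omega(\pi N)=N^{1-o(1)}$, which exceeds $K$.
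- *Without bias.* Take $t=1$ and $L=n$. Cantelli's inequality and (1) give $\pi=\Omega(K^{-2})$ for the event $[n/2,\infty)$. Again the error under $P_0$ is $N^{1-o(1)}>K$.

For the upper bounds, list all results with at most $N^2$ calls and run the mechanisms of Theorem 4 with $m=2$. Their analysis uses only that results are sets of tuples, that inserting a tuple adds only results containing it, and that degrees are at most $\mu_\varphi$. ∎

## 5. Upper Bounds for Join Queries

### 5.1. Mechanisms at the Threshold

**Theorem 4.** *There are three $\epsilon$-DP mechanisms for $q$, each running in time $\tilde O(N^{\mathrm{fhw}(q)})$. They are, respectively, $O(N^{m-1})$-competitive without bias, $O(\log N)$-competitive in mean, and $O(\log\log N)$-competitive in probability.*

The first is the Laplace mechanism [1] with global sensitivity $N^{m-1}$. For the other two, we first compute a sequence of lower bounds on the count, and then select privately from it.

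**Lemma 5.** *For $1\le k=O(\log N)$, one can compute $v_0(I)\ge\cdots\ge v_{2k}(I)$ in time $\tilde O(N^{\mathrm{fhw}(q)})$ such that*

1. *$|q(I)|-3(2b+1)\mu(I)\le v_b(I)\le|q(I)|$ for all $b$;*
2. *$v_{b+1}(I')\le v_b(I)$ for all neighbors $I,I'$ and all $b<2k$.*

*Proof.* **First step: the potential.** Put
$$\theta=\frac1{8k+2},\qquad L=\lceil\theta^{-1}m\ln N\rceil,\qquad Z=L+\theta^{-1},\qquad H=3Z.$$
For integers $i,j\ge0$, define
$$d(i)=\frac{\min\{1,(1-\theta)^{i-L}\}}Z,\qquad \phi(j)=\sum_{i\ge j}d(i).$$
Then $\phi(0)=1$, $\phi(2L)\le N^{-m}$, and $(1-\theta)d(i)\le d(i+1)\le d(i)\le1/Z$.

An *allocation* $z$ places tokens on the tuples of $I$ and on one dummy position $0$. For a result $r$, let $z(r)$ be the total number of tokens on its tuples. Define
$$\Phi(z)=\sum_{r\in q(I)}\phi(z(r))-\frac{z_0}Z,$$
and let $V_I(n)$ be the minimum of $\Phi$ over allocations of at most $n$ tokens. A token lowers $\Phi$ by at most $\mu(I)/Z$, so
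$$|q(I)|-n\mu(I)/Z\le V_I(n)\le|q(I)|. \tag{3}$$

Inserting a tuple cannot decrease $V(n)$, since it adds only positive terms. The added terms can be offset by placing $2L$ tokens on the new tuple and $Z$ on the dummy: they then total at most 1, and the dummy subtracts 1. So for neighbors in either order,
$$V_{I'}(n+H)\le V_I(n). \tag{4}$$

It suffices to compute values with
$$V_I((2b+1)H)\le v_b(I)\le V_I(2bH). \tag{5}$$
These values are nonincreasing in $b$, and (3) and (4) give the two claims.

**Second step: local search.** Let $n=(2b+1)H$ and $n^*=n-H$. Define the *gain* of a tuple $t$ as $g_t=\sum_{r\ni t}d(z(r))$, and the gain of the dummy as $g_0=1/Z$.

> **Algorithm 2: Computing $v_b$**
> 1. Place all $n$ tokens on the dummy.
> 2. Repeat $\lceil n\ln(N^m+1)\rceil$ times: move one token from an occupied position of smallest gain to a position of largest gain.
> 3. Return the smallest value of $\Phi$ seen.

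The output is at least $V_I(n)$. For the other inequality in (5), let $\Delta=\Phi(z)-V_I(n^*)$ and suppose $\Delta>0$. Let $g_{\max}\ge1/Z$ be the largest gain.

Since $d$ is nonincreasing, $\phi(j')\ge\phi(j)-d(j)(j'-j)$ for all $j,j'\ge0$. Comparing $z$ with an optimal allocation of at most $n^*$ tokens gives
$$\Delta\le n^*g_{\max}-\langle g,z\rangle.$$
So some occupied position has gain at most $(n^*g_{\max}-\Delta)/n$.

Removing a token there raises $\Phi$ by at most its gain divided by $1-\theta$. Our choice of $\theta$ ensures $(1-\theta)n\ge n^*+H/2$, so the rise is at most
$$\frac{n^*g_{\max}-\Delta}{n^*+H/2}\ \le\ g_{\max}-\frac{Hg_{\max}/2+\Delta}{n}\ \le\ g_{\max}-\frac{1+\Delta}n.$$
The removal decreases no gain, so placing the token lowers $\Phi$ by at least $g_{\max}$. Thus each move multiplies $1+\Delta$ by at most $1-1/n$. Initially $\Delta\le N^m$, because $V_I(n^*)\ge-n^*/Z$. Hence some iterate has $\Delta\le0$, which proves (5).

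**Third step: running time.** We have $n=O(\log^3N)$. Split each relation by the number of tokens on its tuples. This gives at most $(n+1)^m$ sub-instances, and $z(r)$ is constant on each. Their counts and degrees determine $\Phi$ and all gains. The number of moves and the bit lengths of all numbers are polylogarithmic. ∎

**Lemma 6.** *Let $Y$ be a finite set and let $h\le k$. Let $u_b$ be the largest element of $Y$ not exceeding $v_b$, or $\min Y$ if there is none. There is an $(\epsilon/2)$-DP mechanism that returns $y\in Y$ with $u_{2h}\le y\le u_0$, except with probability at most $|Y|e^{-\epsilon h/4}$.*

*Proof.* Define the loss of $y$ as the least $j\in\{0,\dots,h\}$ with $u_{h+j}\le y\le u_{h-j}$, or as $h+1$ if there is none. Rounding is monotone, so the values $u_b$ inherit property 2 of Lemma 5. Hence the loss changes by at most 1 between neighbors.

The exponential mechanism [29] samples $y$ with weight $e^{-\epsilon\cdot\mathrm{loss}(y)/4}$ and is $(\epsilon/2)$-DP. The element $u_h$ has loss 0, and every element outside $[u_{2h},u_0]$ has loss $h+1$. This gives the failure bound. ∎

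*Proof of Theorem 4.* Write $\mu=\mu(I)$. Take $k=\lceil(4/\epsilon)\ln(100(N^m+1)^3)\rceil$, and apply Lemma 6 with $Y=\{0,\dots,N^m\}$ and $h=k$. Sampling is fast because the loss is constant on $O(k)$ intervals. Except with probability $0.01(N^m+1)^{-2}$, the output $y_1$ satisfies
$$|q(I)|-O(k\mu)\le y_1\le|q(I)|. \tag{6}$$
Its error never exceeds $N^m$. So even its root-mean-square error is $O(\mu\log N)$, which gives the second mechanism.

For the third, apply Lemma 6 again, now with
$$Y=\{y_1\}\cup\{y_1+(1+1/k)^i:\ 0\le i\le\lceil2km\ln N\rceil\}$$
and $h=\lceil(4/\epsilon)\ln(100|Y|)\rceil=O(\log\log N)$. We have $h\le k$ for large $N$, and the two stages together are $\epsilon$-DP.

Suppose (6) holds. Then $u_0\le|q(I)|$, and rounding to $Y$ lowers any $v_b$ by at most $\max\{1,(|q(I)|-y_1)/k\}=O(\mu)$. So with overall probability at least $0.98$, the second output has error $O(h\mu)=O(\mu\log\log N)$. Equation (2) converts these bounds to RS. ∎

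### 5.2. Mechanisms below the Threshold

A join is *β-acyclic* if every subset of its relations is acyclic.

**Theorem 5.** *Suppose that $q$ is β-acyclic, or that no attribute occurs in more than two relations. Then the count and RS can be computed in time $\tilde O(N^{\kappa(q)})$. Hence an $\epsilon$-DP mechanism that is $O(1)$-competitive in all three senses runs in this time.*

*Proof.* Call a set of relations a *block* if it is a single relation or equals $E(C)$ for a connected $C$. Every set $F$ of relations splits into blocks: link two relations if they share an attribute that occurs only in $F$, and take the connected classes. The boundary of each class is contained in $\partial F$.

For a block $A$, let $f_A$ be the table that counts the results of $q_A$ by their value on $\partial A$.

**First step.** We compute every $f_A$ in time $\tilde O(N^\kappa)$, by induction on $|A|$. A single relation needs one group-by. Otherwise, take a maximal block $A'\subsetneq A$ and split $F=A\setminus A'$ into blocks $F_i$. Put $X=\partial A'\setminus\partial A$. Then
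$$f_A=\sum_X f_{A'}\prod_if_{F_i},$$
where the product is a function of the attributes $\Sigma=\partial A\cup X$.

For $x\in X$, the set $A'\cup E(\{x\})$ is a block inside $A$ that strictly contains $A'$. By maximality it equals $A$. So every relation of $F$ contains all of $X$.

If every attribute of $\partial A$ occurs in $A'$, then $\Sigma=\partial A'$. Otherwise, some attribute of $\partial A$ occurs in $F$ but not in $A'$. Every fractional cover of $\partial A$ by $A$ then puts weight at least 1 on $F$, and so covers $X$ too. In both cases, the relations of $A$ cover $\Sigma$ with total weight at most $\kappa$.

The join of their projections onto $\Sigma$ contains every point where the product is nonzero, and it can be listed in time $\tilde O(N^\kappa)$. Table lookups and summation give $f_A$. The block $A=[m]$ gives the count.

**Second step.** Split each $E\subsetneq[m]$ into blocks $A_i$. Then $T_E$ is the maximum of $\prod_if_{A_i}$ over values on $\partial E$.

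If no attribute occurs in more than two relations, these tables have disjoint attributes, so we multiply their maxima. If $q$ is β-acyclic, then $q_E$ has a join tree in which each $A_i$ is a connected subtree. Contracting these subtrees gives a join tree for the tables. Dynamic programming on this tree finds the maximum in time near-linear in the table sizes. The values $T_E$ determine RS. ∎

### 5.3. Summary of Results

**Corollary 1.** *Assume SETH. Let $q$ be β-acyclic or have no attribute in more than two relations, and let $\kappa(q)>1$. For each of the three error measures, the optimal time exponent of $(\epsilon,1/N)$-DP mechanisms below the threshold is exactly $\kappa(q)$. With the ratios of Theorem 4, the exponent is at most $\mathrm{fhw}(q)$.*

**Table 3.** Time exponents for some joins of distinct binary relations.

| Join | At the threshold (upper bound) | Below the threshold (exact under SETH) |
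|---|---|---|
| Chain of $m\ge4$ relations | $1$ | $2$ |
| $R_i(z,x_i)\Join S_i(x_i,y_i)$, joined over $i=1,\dots,\ell$, with $\ell\ge2$ | $1$ | $\ell$ |
| Triangle | $3/2$ | $2$ |
| Clique on $\ell\ge4$ attributes | $\ell/2$ | $\ell-1$ |

The first three rows follow from Corollary 1. For cliques, a single attribute gives $\kappa=\ell-1$. This is matched directly, because every sub-join has an edge cover of size at most $\ell-1$ and can be listed.

## 6. Conclusion

For connected self-join-free joins with all relations private and constant $\epsilon$, every sufficiently accurate mechanism also estimates the sensitivity. Under SETH, this forces time $N^{\kappa-o(1)}$ when $\kappa>1$. The cost can be avoided, but only by giving up a factor of order $\log N$ in mean or $\log\log N$ in probability, or a polynomial factor if the answer must be unbiased. In particular, for acyclic joins with $\kappa>1$, no sampling or sketching method can guarantee the accuracy of RS in near-linear total time, unless SETH fails.

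These are worst-case bounds, and they do not rule out speedups on particular datasets. The polylogarithmic factors in Theorem 4 are large, and we have not implemented it. The exact exponent for the remaining joins is open, as are the corresponding results for self-joins and public relations.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[3] N. Johnson, J. P. Near, D. Song. Towards practical differential privacy for SQL queries. PVLDB 11, 2018.

[4] W. Dong, K. Yi. Residual sensitivity for differentially private multi-way joins. SIGMOD, 2021.

[5] W. Dong, K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. PODS, 2022.

[6] M. Zhang, X. Liu, L. Yin. Sensitivity estimation for differentially private query processing. arXiv:2304.09546, 2023.

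[7] Y. Tao, X. He, A. Machanavajjhala, S. Roy. Computing local sensitivities of counting queries with joins. SIGMOD, 2020.

[8] D. Nguyen, M. Halappanavar, V. Srinivasan, A. Vullikanti. Faster approximate subgraph counts with privacy. NeurIPS, 2023.

[9] S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD, 2013.

[10] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. Instance-optimal truncation for differentially private query evaluation with foreign keys. ACM TODS, 2024.

[11] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.

[12] Y. Qiu, X. Xiao, Y. Yang. DP-S4S: accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994, 2026.

[13] H. Asi, J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

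[14] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC, 2013.

[15] J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.

[16] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.

[17] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.

[18] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM 66, 2019.

[19] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC, 2018.

[20] A. Durand, S. Mengel. Structural tractability of counting of solutions to conjunctive queries. Theory Comput. Syst. 57, 2015.

[21] M. Ogihara. Polynomial-time membership comparable sets. SIAM J. Comput. 24, 1995.

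[22] R. Beigel, M. Kummer, F. Stephan. Approximable sets. Inf. Comput. 120, 1995.

[23] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput. 43, 2014.

[24] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: questions asked frequently. PODS, 2016.

[25] H. Q. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. J. ACM 65, 2018.

[26] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.

[27] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory 61, 1996.

[28] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. IEEE Trans. Inf. Theory 47, 2001.

[29] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
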